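\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Penalty Threshold for the Splitting Approach to Symmetric Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ symmetric Nonnegative Matrix Factorization (NMF) $X\approx UU^\T$ is often computed by fitting $UV^\T$ and adding the penalty $\frac\lambda2\|U-V\|_F^2$. The known guarantee needs $\lambda$ to exceed a bound that depends on the initialization and can grow with the dimension. We show that for $r\ge9$ the condition $\lambda>\frac{1+\sqrt r}{4}\|X\|_2$ forces $U=V$ at every critical point, and we give a similar bound for smaller $r$. Under this condition the algorithms SymANLS, SymHALS and A-SymHALS converge from every initialization to a critical point of the symmetric NMF. The constant is optimal up to an additive $O(r^{-1/2})$: all three algorithms can fail at any penalty below $\frac{1+\sqrt{r-2}}4\|X\|_2$. The leading term $\sqrt r/4$ remains necessary for completely positive data, and also for global minimizers. Finally, we analyze the adaptive penalty update of Li, Zhu, Li and Liu. From any positive initial penalty all its limit points are critical for the symmetric NMF, and the whole sequence converges if the penalty is rounded to an arbitrarily fine geometric grid.
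\end{abstract}

\begin{IEEEkeywords}
Symmetric nonnegative matrix factorization, exact penalty, alternating minimization, adaptive penalty, Kneser graph.
\end{IEEEkeywords}

\section{Introduction}

Let $X\in\R^{n\times n}$ be symmetric and let $r$ be a factorization rank. The symmetric Nonnegative Matrix Factorization (NMF) is the problem
\begin{equation}\label{eq:snmf}
\min_{U\in\R^{n\times r}}\ \tfrac12\|X-UU^\T\|_F^2\quad\text{subject to } U\ge0,
\end{equation}
where inequalities are entrywise. It is a standard model for graph clustering \cite{kuang}. To make alternating minimization available, one replaces it by the penalized nonsymmetric NMF
\begin{equation}\label{eq:pen}
\min_{U,V\in\R^{n\times r}}\ g_\lambda(U,V)=\tfrac12\|X-UV^\T\|_F^2+\tfrac\lambda2\|U-V\|_F^2\quad\text{subject to } U,V\ge0,
\end{equation}
with $\lambda>0$. Li, Zhu, Li and Liu \cite[Theorem 3]{li}, extending \cite{zhu}, proved that three alternating-type algorithms for \eqref{eq:pen} converge to a critical point of \eqref{eq:snmf} if $V_0=U_0$ and
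\begin{equation}\label{eq:old}
\lambda>\overline\lambda:=\tfrac12\left(\|X\|_2+\|X-U_0U_0^\T\|_F-\sigma_n(X)\right).
\end{equation}
Here $\sigma_1\ge\dots\ge\sigma_n$ denote eigenvalues. They asked how far this bound can be lowered.

The residual in \eqref{eq:old} includes the part of $X$ that no matrix of rank $r$ can fit, so a good initialization need not make it small. For $X=I_n$, for instance, $\overline\lambda\ge\frac12\sqrt{n-r}$ for every $U_0$. A large penalty makes the alternating steps short. The experiments in \cite{li} use an adaptive penalty started at $10^{-5}$ instead, which the theorem does not cover.

\subsection{Main Contributions}

We replace $\overline\lambda$ by
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\Big\{c_r\|X\|_2,\ \tfrac14\big(\|X\|_F-\sigma_n(X)\big)\Big\},\qquad
c_r:=\begin{cases}\sqrt{(r+3)/12},& r\le9,\\ (1+\sqrt r)/4,& r\ge9.\end{cases}
\end{equation}

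\begin{itemize}
\item For $\lambda>\Lambda$, \emph{every} critical point of \eqref{eq:pen} has equal factors (Theorem~\ref{thm:exact}). The three algorithms then converge from \emph{every} initialization to a critical point of \eqref{eq:snmf}, and the penalty may increase along the iterations (Theorem~\ref{thm:conv}). For example, if $\|X\|_2=1$ and $r=20$, then $\lambda=1.37$ suffices in every dimension.

\item The threshold is sharp (Theorem~\ref{thm:lower}). For $r\ge9$, the best constant that can multiply $\|X\|_2$ lies between
\[
\frac{1+\sqrt{r-2}}4\qquad\text{and}\qquad\frac{1+\sqrt r}4 .
\]
A penalty of $(\sqrt r/4-O(1))\|X\|_2$ is still needed if one considers only completely positive $X$, or only almost all initializations, or only global minimizers.

\item The adaptive update of \cite{li} needs no lower bound on its initial penalty (Theorem~\ref{thm:adapt}). All its limit points are critical for \eqref{eq:snmf}. After an arbitrarily fine rounding of the penalty, the whole sequence converges at least sublinearly.
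\end{itemize}

\subsection{Related Work}

Problem \eqref{eq:pen} was used by Kuang, Yun and Park \cite{kuang}. The exactness result of \cite[Theorem 1]{li} applies to critical points with $\|UV^\T\|_2<2\lambda+\sigma_n(X)$, and \eqref{eq:old} comes from bounding $\|UV^\T\|_2$ on a sublevel set. Yang, Wan, Zhang and Liang \cite[Theorem 3.1]{yang} extended this condition to weakly convex regularizers and linear measurements. Liu, Gu and Zhang \cite[Theorem 2]{liu} gave a version of \eqref{eq:old} for partially observed matrices. For \eqref{eq:pen}, these two results reduce to the conditions of \cite{li}.

Hu \cite{hu1} studies agreement of the factors for general losses, with conditions on the loss gradient at the critical pair or on a region containing it. That paper also discusses a rank-two symmetric NMF example in which a positive penalty leaves the factors unequal. Thus it is already known that not every fixed $\lambda>0$ is exact. For an unconstrained LogDet model, Hu \cite[Proposition 4]{hu2} gives a threshold valid at all critical points. Our starting point, Lemma~\ref{lem:basic}, is the computation in the proof of \cite[Theorem 1]{li} with the residual kept in one piece, as in such gradient conditions. The decomposition \eqref{eq:Hsplit} and its two consequences also appear in \cite{hu2}. What is new is the bound on the residual at all critical points of the nonnegative problem, together with the matching examples.

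Heuristic penalty updates appear in \cite{kuang,favati,li}; we know of no earlier convergence proof for the one in \cite{li}. Our analysis uses the Kurdyka--{\L}ojasiewicz (KL) framework \cite{bdl,bst}, with variable step sizes as in \cite{fgp} and an auxiliary step length as in \cite{ochs}. The treatment of inner sweeps at a fixed penalty follows \cite{li}.

\section{Exactness of the Penalized Nonsymmetric NMF}

\subsection{Notations}

We write $\ip AB=\tr(A^\T B)$, $\odot$ for the entrywise product, and $[\cdot]_+$ for the entrywise positive part. The all-ones vector and matrix are $\one$ and $J$. Let $\delta_+$ be the indicator function of the nonnegative orthant, so that $\partial\delta_+(U)=\{G\le0:G\odot U=0\}$ for $U\ge0$. Put
\[
f_\lambda(U,V)=g_\lambda(U,V)+\delta_+(U)+\delta_+(V).
\]
A pair is critical for \eqref{eq:pen} if $0\in\partial f_\lambda(U,V)$. A matrix $U$ is critical for \eqref{eq:snmf} if $0\in(UU^\T-X)U+\partial\delta_+(U)$. To a pair $W=(U,V)$ we attach
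\[
D=U-V,\qquad H=\tfrac12(UV^\T+VU^\T),\qquad\Omega=\tfrac12(UV^\T-VU^\T).
\]

\subsection{Every Critical Point Has Equal Factors}

A special case explains the shape of $c_r$. Let $\|X\|_2=1$ and let $U$ be critical for \eqref{eq:snmf}. Then $\|U^\T U\|_F^2=\ip X{UU^\T}\le\tr(U^\T U)$. So the eigenvalues $h_i$ of $U^\T U$ satisfy $\sum_i(h_i-\frac12)^2\le\frac r4$, and none exceeds $\frac{1+\sqrt r}2$. For $r\ge9$, the next theorem obtains the same bound for the top eigenvalue of $H-X$ without assuming $U=V$.

\begin{thm}\label{thm:exact}
Let $\lambda>\Lambda$ and let $(U,V)$ be any critical point of \eqref{eq:pen}. Then $\sigma_1(H-X)\le2\Lambda$, $U=V$, and $U$ is a critical point of \eqref{eq:snmf}.
\end{thm}

The proof uses two lemmas.

\begin{lem}\label{lem:basic}
For all $U,V\ge0$,
\begin{equation}\label{eq:eb}
\big(2\lambda-\sigma_1(H-X)\big)\|D\|_F\le\sqrt2\,\dist\big(0,\partial f_\lambda(U,V)\big).
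\end{equation}
Let $(U,V)$ be critical for \eqref{eq:pen}. If $U=V$, then $U$ is critical for \eqref{eq:snmf}. If $U\neq V$, then neither $U$ nor $V$ is.
\end{lem}

\begin{proof}
The partial gradients are
\[
\nabla_Ug_\lambda=(UV^\T-X)V+\lambda D,\qquad\nabla_Vg_\lambda=(VU^\T-X)U-\lambda D .
\]
Since $DV^\T-UD^\T=2\Omega-DD^\T$, we have
\begin{align*}
\ip{\nabla_Ug_\lambda-\nabla_Vg_\lambda}{D}
&=2\lambda\|D\|_F^2+\ip{H-X+\Omega}{2\Omega-DD^\T}\\
&=2\lambda\|D\|_F^2-\ip{H-X}{DD^\T}+2\|\Omega\|_F^2
\ \ge\ \big(2\lambda-\sigma_1(H-X)\big)\|D\|_F^2 .
\end{align*}
By monotonicity of $\partial\delta_+$, the left side is at most $\ip{E_U-E_V}{D}$ for every $(E_U,E_V)\in\partial f_\lambda(U,V)$. The Cauchy--Schwarz inequality gives \eqref{eq:eb}.

At a critical pair, $V$ is the unique minimizer of the strongly convex function $f_\lambda(U,\cdot)$. By the formula for $\nabla_Vg_\lambda$, the matrix $U$ minimizes this function exactly when it is critical for \eqref{eq:snmf}. Hence $U$ is critical for \eqref{eq:snmf} if and only if $U=V$. The same holds for $V$, because $g_\lambda(U,V)=g_\lambda(V,U)$.
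\end{proof}

\begin{lem}\label{lem:spec}
Let $\|X\|_2\le1$. If $P\succeq0$ has rank at most $r$ and $\|P\|_F^2\le\ip XP$, then $\sigma_1(P-X)\le2c_r$.
\end{lem}

\begin{proof}
Let $w$ be a unit vector. If $w^\T Pw=0$, then $w^\T(P-X)w\le1\le2c_r$. Otherwise put
\[
p=\frac{Pw}{\sqrt{w^\T Pw}},\qquad h=\|p\|^2,\qquad y=\ip pw^2=w^\T Pw\le h .
\]
The matrix $P'=P-pp^\T$ is positive semidefinite of rank at most $r-1$. Thus $\|P\|_F^2\ge h^2+\|P'\|_F^2$, and
\[
\ip X{P'}-\|P'\|_F^2\le\tr P'-\|P'\|_F^2\le\tfrac{r-1}4 .
\]
The hypothesis now gives $p^\T Xp-h^2+\frac{r-1}4\ge0$. For $\gamma>0$ we also have
\[
\gamma p^\T Xp-w^\T Xw=(\sqrt\gamma p-w)^\T X(\sqrt\gamma p+w)\le\sqrt{(1+\gamma h)^2-4\gamma y}.
\]
Combining these inequalities and using $\sqrt a\le\frac a{2\zeta}+\frac\zeta2$, we obtain for all $\gamma,\zeta>0$
\begin{equation}\label{eq:master}
w^\T(P-X)w\le y+\frac{(1+\gamma h)^2-4\gamma y}{2\zeta}+\frac\zeta2-\gamma h^2+\frac{\gamma(r-1)}4 .
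\end{equation}

For $r\le9$ take $\zeta=2\gamma$. The right side of \eqref{eq:master} equals
\[
\frac1{3\gamma}+\frac{(r+3)\gamma}4-\frac{(3\gamma h-1)^2}{12\gamma}.
\]
With $\gamma=2/\sqrt{3(r+3)}$ this is at most $\sqrt{(r+3)/3}=2c_r$.

For $r\ge9$ take $\gamma=1/\sqrt r$ and $\zeta=(1+\gamma)/2$. Then $\zeta\ge2\gamma$, so the right side of \eqref{eq:master} is nondecreasing in $y$. At $y=h$ it equals
\[
\frac1{4\gamma}+\frac12+\frac{r\gamma}4-\frac{(2\gamma h+\gamma-1)^2}{4\gamma(1+\gamma)}\le\frac{1+\sqrt r}2=2c_r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Complementary slackness gives $\ip{\nabla_Ug_\lambda}U+\ip{\nabla_Vg_\lambda}V=0$, that is,
\begin{equation}\label{eq:scale}
\|H\|_F^2+\|\Omega\|_F^2+\tfrac\lambda2\|D\|_F^2=\ip XH .
\end{equation}
In particular $\|H-\frac12X\|_F\le\frac12\|X\|_F$, and therefore
\[
\sigma_1(H-X)\le\sigma_1(H-\tfrac12X)-\tfrac12\sigma_n(X)\le\tfrac12\big(\|X\|_F-\sigma_n(X)\big).
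\]
This proves $\sigma_1(H-X)\le2\Lambda$ when the second term attains the minimum in \eqref{eq:Lambda}.

Otherwise $X\ne0$ and $\lambda>\Lambda=c_r\|X\|_2\ge\frac12\|X\|_2$. Write $H=H_+-H_-$, where $H_\pm\succeq0$ are the positive and negative spectral parts. From
\begin{equation}\label{eq:Hsplit}
H=\tfrac14(U+V)(U+V)^\T-\tfrac14DD^\T
\end{equation}
we see that $H_+$ has rank at most $r$ and that $\tr H_-\le\frac14\|D\|_F^2$. Hence $-\ip X{H_-}\le\frac\lambda2\|D\|_F^2$, and \eqref{eq:scale} yields $\|H_+\|_F^2\le\ip X{H_+}$. Lemma~\ref{lem:spec}, applied after division by $\|X\|_2$, gives
\[
\sigma_1(H-X)\le\sigma_1(H_+-X)\le2\Lambda .
\]
In both cases $\sigma_1(H-X)<2\lambda$, and Lemma~\ref{lem:basic} finishes the proof.
\end{proof}

\begin{remark}
The dependence on $r$ is caused by nonnegativity. Without sign constraints, the standard balancing identity $U^\T\nabla_Ug_\lambda-(\nabla_Vg_\lambda)^\T V=\lambda(U^\T U-V^\T V)$ gives $U^\T U=V^\T V$ at critical points. Then $(X+2\lambda I)D=-DU^\T U$, so $2\lambda>-\sigma_n(X)$ already forces $D=0$.
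\end{remark}

\section{Guarantees for the Fast Algorithms}

\subsection{ANLS-type and HALS-type Methods}

We recall the algorithms of \cite{li}, which adapt Alternating Nonnegative Least Squares (ANLS) and Hierarchical Alternating Least Squares (HALS). If all other columns are fixed, the nonnegative minimizer of $g_\lambda$ over the $i$-th column of $U$ is
\begin{equation}\label{eq:col}
u_i=\frac{\big[\big(X-\sum_{j\ne i}u_jv_j^\T+\lambda I\big)v_i\big]_+}{\|v_i\|^2+\lambda}.
\end{equation}
A \emph{sweep} applies \eqref{eq:col} for $i=1,\dots,r$ in turn. A \emph{half step} $U^+=\mathcal S_\lambda(U;V)$ is one of the following.
\begin{itemize}
\item SymANLS: $U^+$ is the minimizer of $f_\lambda(\cdot,V)$.
\item SymHALS: $U^+$ is the result of one sweep started at $U$.
\item A-SymHALS: $U^+$ is the result of $L$ sweeps started at $U$, with $L$ fixed.
\end{itemize}
Given $U_0,V_0\ge0$ and penalties $\lambda_1,\lambda_2,\dots$, the iterates $W_k=(U_k,V_k)$ are
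\[
U_k=\mathcal S_{\lambda_k}(U_{k-1};V_{k-1}),\qquad V_k=\mathcal S_{\lambda_k}(V_{k-1};U_k).
\]

\subsection{Convergence Results}

\begin{thm}\label{thm:conv}
Run any of the three algorithms from any $U_0,V_0\ge0$. Suppose that $0<\lambda_1\le\lambda_2\le\cdots$ and
\[
\Lambda<\lim_{k\to\infty}\lambda_k\le\infty,\qquad T_k:=\sum_{j=1}^k\frac1{\lambda_j}\to\infty .
\]
Then there are a critical point $U^\star$ of \eqref{eq:snmf} and $\nu>0$ such that
\[
\|U_k-U^\star\|_F+\|V_k-U^\star\|_F=O(T_k^{-\nu}).
\]
In particular, every constant penalty $\lambda>\Lambda$ gives convergence at a rate $O(k^{-\nu})$. If $V_0=U_0$, so does every constant penalty $\lambda>\frac12\|X-U_0U_0^\T\|_F$.
\end{thm}

Since $\overline\lambda\ge\frac12\|X-U_0U_0^\T\|_F$, Theorem~\ref{thm:conv} contains \cite[Theorem 3]{li}. Its proof is in Section~\ref{sec:proof}.

To state the converse, say that the algorithms \emph{fail from $U_0$} if each of the three, run from $V_0=U_0$ with the constant penalty $\lambda$, converges to a pair $U^\star\ne V^\star$ of which neither member is critical for \eqref{eq:snmf}.

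\begin{thm}\label{thm:lower}
In each of the following cases there are $n\ge r$ and a symmetric $X\in\R^{n\times n}$ with $\|X\|_2\le1$ that has the stated properties.
\begin{enumerate}
\item[(a)] Let $r\ge3$ and $0<\lambda<\frac14(1+\sqrt{r-2})$. The algorithms fail from some $U_0\ge0$.
\item[(b)] Let $r\ge5$ and $0<\lambda<\frac14\sqrt{r-4}$. The algorithms fail from every $U_0$ in a nonempty open set of nonnegative matrices, and every global minimizer of \eqref{eq:pen} has $U\ne V$.
\item[(c)] Let $r\ge6$ and $0<\lambda<\frac14(\sqrt{r-4}-1)$. The algorithms fail from some $U_0\ge0$, and $X$ is positive definite and completely positive, i.e., a sum of matrices $yy^\T$ with $y\ge0$.
\end{enumerate}
\end{thm}

The examples are constructed in Section~\ref{sec:examples}.

\begin{remark}
The condition $T_k\to\infty$ is also necessary. Suppose $\sum_k1/\lambda_k<\infty$, as for an uncapped geometric increase, and take $n=r=1$ and $X=1$. A half step maps $v$ to $v(1+\lambda)/(v^2+\lambda)$, which lies between $v$ and $v(1+1/\lambda)$ when $0<v\le1$. If $0<V_0<\prod_k(1+1/\lambda_k)^{-2}$, the iterates increase to a limit in $(0,1)$. The only critical points are $0$ and $1$.
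\end{remark}

\subsection{The Adaptive Updating Formula for $\lambda$}

Starting from any $\hat\lambda_0>0$, the update proposed in \cite{li} is
\begin{equation}\label{eq:adapt}
\hat\lambda_{k+1}=\varrho_k\hat\lambda_k,\qquad
\varrho_k=\frac{\|U_k\|_F^2+\|V_k\|_F^2}{2\ip{U_k}{V_k}}=1+\frac{\|U_k-V_k\|_F^2}{2\ip{U_k}{V_k}} .
\end{equation}
We set $\varrho_k=2$ if the denominator vanishes. The \emph{plain rule} takes $\lambda_k=\hat\lambda_k$. The \emph{rounded rule} fixes any $q>1$ and takes $\lambda_k$ to be the smallest integer power of $q$ that is at least $\hat\lambda_k$.

\begin{thm}\label{thm:adapt}
Run any of the three algorithms with either rule, from any $U_0,V_0\ge0$ and any $\hat\lambda_0>0$.
\begin{enumerate}
\item[(a)] The iterates are bounded, and every limit point has the form $(U^\star,U^\star)$ with $U^\star$ critical for \eqref{eq:snmf}.
\item[(b)] The penalties are bounded unless $W_k\to0$. They are always bounded if $X\ge0$ has no zero row and $V_0\ne0$.
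\item[(c)] Under the rounded rule, $W_k$ converges at a rate $O(k^{-\nu})$ for some $\nu>0$. The same holds under the plain rule if some $\lambda_k$ exceeds $\Lambda$. The plain rule also converges if some $U^\star$ in (a) is an isolated critical point of \eqref{eq:snmf}.
\end{enumerate}
\end{thm}

Part (b) confirms the numerical observation in \cite{li} that the penalty settles at a finite value. The proof is in Section~\ref{sec:proof}.

\section{Worst-Case Examples}\label{sec:examples}

In our examples $U$ and $V$ share $r-1$ columns. These columns produce a residual with an eigenvalue $-\mu$, where $\mu\approx\sqrt r/2$. The remaining column of $V$ is tilted towards the corresponding eigenvector, while that of $U$ is not. Vectors defined on a block of coordinates are extended by zeros.

\subsection{Critical Points with One Unequal Column}

\begin{lem}\label{lem:probe}
Let $w,z\ge0$ be orthonormal, let $\lambda,\tau,\xi>0$, and let $\mu\ge\tau+2\lambda$. Put
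\begin{equation}\label{eq:uv}
\ell=\sqrt{(\tau+\lambda)^2+\xi^2},\qquad u=\sqrt{\ell-\lambda}\;z,\qquad v=\sqrt{\ell-\lambda}\;\frac{(\tau+\lambda)z+\xi w}{\ell}.
\end{equation}
Let $X=Q+YY^\T$, where $Q$ is symmetric and $Y\ge0$ has $r-1$ columns. Assume:
\begin{enumerate}
\item[(i)] $Qz=\tau z+\xi w-q_1$ and $Qw=\xi z-\mu w-q_2$, where $q_1,q_2\ge0$ vanish on the supports of $w$ and $z$;
\item[(ii)] for every column $y$ of $Y$, the vectors $(Q-uv^\T)y$ and $(Q-vu^\T)y$ are nonpositive and vanish on the support of $y$.
\end{enumerate}
Then $([u,Y],[v,Y])$ is critical for \eqref{eq:pen}, and the algorithms fail from $U_0=[v,Y]$.
\end{lem}

\begin{proof}
Condition (ii) is the optimality condition for the shared columns. By (i),
\begin{align*}
(Q+\lambda I)z&=(\tau+\lambda)z+\xi w-q_1,\\
(Q+\lambda I)\big((\tau+\lambda)z+\xi w\big)&=\ell^2z-\xi(\mu-\tau-2\lambda)w-(\tau+\lambda)q_1-\xi q_2 .
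\end{align*}
The supports of $w$ and $z$ are disjoint, so $[(Q+\lambda I)u]_+=\ell v$ and $[(Q+\lambda I)v]_+=\ell u$. As $\|u\|^2+\lambda=\|v\|^2+\lambda=\ell$, both first columns satisfy \eqref{eq:col}. The pair is therefore critical.

Start from $U_0=V_0=[v,Y]$. The first half step of SymANLS produces $[u,Y]$, and so does the first column update of the other two algorithms. No later update changes anything. Since $u\ne v$, Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\begin{remark}
Take $r=1$ and $X=\left(\begin{smallmatrix}-1&\xi\\ \xi&\tau\end{smallmatrix}\right)$. Lemma~\ref{lem:probe} gives failure for $\lambda\le\frac{1-\tau}2$. As $\tau,\xi\to0$, both $\frac14(\|X\|_F-\sigma_n(X))$ and $\frac12\|X-vv^\T\|_F$ tend to $\frac12$. So the factors $\frac14$ and $\frac12$ in our other two bounds cannot be lowered either.
\end{remark}

The shared columns come from the following matrix. For integers $m\ge2$ and $1\le t\le m$, let $B\in\{0,1\}^{\binom mt\times m}$ have as rows the indicator vectors of all $t$-subsets of $\{1,\dots,m\}$. Put $A=B/\|B\|_2$ and $w=\one/\sqrt{\binom mt}$. Counting subsets shows that $B^\T B$ is a multiple of $(m-t)I+(t-1)J$. Hence
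\begin{equation}\label{eq:design}
A^\T A=\alpha I+\frac{1-\alpha}mJ,\qquad A\one=\sqrt m\,w,\qquad A^\T w=\frac{\one}{\sqrt m},\qquad\alpha:=\frac{m-t}{t(m-1)} .
\end{equation}
Throughout this section $s=\sqrt{m-1}$.

\subsection{Examples from Kneser Graphs}

Let $m=r-1$ and $t\le m/2$, and put $\beta=t/(m-t)$. The Kneser graph joins two $t$-subsets when they are disjoint. Its eigenvalues are $(-1)^i\binom{m-t-i}{t-i}$, with multiplicities $\binom mi-\binom m{i-1}$, for $0\le i\le t$ \cite{lovasz}. Let $K$ be its adjacency matrix divided by its degree $\binom{m-t}t$. Then $Kw=w$, and $K$ has norm at most $\beta$ on $w^\perp$. A direct count gives $KB=\beta(J-B)$. Put
\[
\mu=\frac{1+\alpha}{\alpha+\beta}\ge1,\qquad\text{so that}\qquad(\mu-1)\alpha+\mu\beta=1 .
\]
The matrix $(\mu-1)AA^\T-\mu K$ acts as $-1$ on $w$, and as $(\mu-1)\alpha+\mu\beta=1$ on $\{Ay:y\perp\one\}$. On the orthogonal complement of these spaces it equals $-\mu K$ and has norm at most $\mu\beta\le1$. Thus
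\begin{equation}\label{eq:norm1}
\|(\mu-1)AA^\T-\mu K\|_2=1 .
\end{equation}

\begin{lem}\label{lem:t}
For every $m\ge2$ there is an integer $1\le t\le m/2$ with $\beta\le1/s$ and $\mu\ge(1+s)/2$.
\end{lem}

\begin{proof}
Put $b=s\beta$. Since $\alpha\beta=1/s^2$, we have $\mu=(1+sb)/(1+b^2)$ and
\[
2(1+sb)-(1+s)(1+b^2)=(1-b)\big((s+1)b-(s-1)\big).
\]
It is therefore enough that $\frac{s-1}{s+1}\le b\le1$, which also gives $\beta\le1$ and so $t\le m/2$. In terms of $t$ this condition reads
\[
t_-:=\frac{(s^2+1)(s-1)}{s^2+2s-1}\le t\le t_+:=\frac{s^2+1}{s+1}.
\]
We have $t_+\ge1$ and
\[
t_--1=\frac{s(s^2-2s-1)}{s^2+2s-1},\qquad t_+-t_--1=\frac{(s-1)(s^2-2s-1)}{(s+1)(s^2+2s-1)} .
\]
If $s^2-2s-1\le0$, take $t=1$. Otherwise $t_->1$ and the interval has length at least one.
\end{proof}

Fix this $t$. We use $n=\binom mt+m+1$ coordinates. The first block is indexed by the subsets, and $z$ is the last coordinate vector. For $0<\tau\le1$ and $\eta,\xi>0$ define
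\begin{equation}\label{eq:X}
\begin{gathered}
Y=\begin{pmatrix}\sqrt{\mu-1}\,A\\ \eta I_m\\0\end{pmatrix},\qquad
N=\begin{pmatrix}\mu K&0\\0&\eta(J_r-I_r)\end{pmatrix},\qquad E=wz^\T+zw^\T,\\
X=YY^\T+\tau zz^\T+\xi E-N .
\end{gathered}
\end{equation}
Then $N\ge0$, and its support is disjoint from those of $YY^\T$, $zz^\T$ and $E$. By \eqref{eq:norm1}, $\|X\|_2\to1$ as $\eta,\xi\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Choose $\lambda'$ strictly between $\lambda$ and the stated bound. We choose $\tau$ and show that, for every $\eta>0$ and all small enough $\xi$, the matrix \eqref{eq:X} has the required property for every penalty in $(0,\lambda']$. This suffices. Indeed, we can arrange $\lambda\|X\|_2\le\lambda'$ and use the penalty $\lambda\|X\|_2$. We then divide the matrix and the penalty by $\|X\|_2$, which only rescales the factors.

(a) By Lemma~\ref{lem:t}, $\mu>2\lambda'$. Take $\tau=\min\{1,\mu-2\lambda'\}$ and $Q=\tau zz^\T+\xi E-N$. Condition (i) of Lemma~\ref{lem:probe} holds with $q_1=Nz$ and $q_2=0$. For a column $y$ of $Y$ we have $Qy=-Ny+\xi\ip wy z$. The vector $Ny\ge0$ vanishes on the support of $y$, and its last entry is $\eta^2$. So for small $\xi$, the vector $Qy$ is nonpositive and vanishes on the support of $y$. Moreover $vu^\T y=0$, and $uv^\T y$ is a nonnegative multiple of $z$. Hence (ii) holds.

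(b) Take $\tau=\mu\beta$, so that $\mu K+\tau I\succeq0$. By Lemma~\ref{lem:t},
\begin{equation}\label{eq:gap}
\mu-\tau\ge\frac{s^2-1}{2s}\ge\frac{\sqrt{s^2-2}}2=\frac{\sqrt{r-4}}2>2\lambda' .
\end{equation}
Let $\bar U=[\sqrt\tau z,\,Y]$ and $\bar V=[\sqrt\tau(z+\frac\xi{\tau+\lambda'}w),\,Y]$. Then $X-\bar U\bar V^\T=-N+\xi wz^\T+\frac{\xi\lambda'}{\tau+\lambda'}zw^\T$, and so
\begin{equation}\label{eq:asym}
g_{\lambda'}(\bar U,\bar V)=\tfrac12\|N\|_F^2+\xi^2\Big(1-\frac\tau{2(\tau+\lambda')}\Big).
\end{equation}
Let $g^\star$ be the optimal value of \eqref{eq:snmf}. We claim that, for fixed $\eta$ and $\xi\to0$,
\begin{equation}\label{eq:sym}
g^\star\ge\tfrac12\|N\|_F^2+\xi^2\Big(1-\frac\tau{\tau+\mu}\Big)-o(\xi^2).
\end{equation}

To see this, let $Z$ be a minimizer of \eqref{eq:snmf}, depending on $\xi$. The disjointness of supports gives
\[
\Gamma:=g^\star-\tfrac12\|N\|_F^2=\ip N{ZZ^\T}+\tfrac12\|\bar U\bar U^\T+\xi E-ZZ^\T\|_F^2 .
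\]
Both terms are nonnegative, and comparison with $\bar U$ gives $\Gamma\le\xi^2$. Hence $ZZ^\T\to\bar U\bar U^\T$. Take any sequence $\xi\to0$ and pass to a subsequence along which $Z$ converges. The last $r$ rows of the limit are nonnegative, nonzero and pairwise orthogonal, so they form a permutation matrix with positive scalings. Since $\ip N{ZZ^\T}\le\xi^2$, any two entries in the same column of the last $r$ rows of $Z$ have product at most $\xi^2/\eta$. Therefore the last row of $Z$ has one entry $\zeta\to\sqrt\tau$, and its other entries are $O(\xi^2)$.

Let $\xi a$ be the first block of the column containing $\zeta$. In the first term of $\Gamma$ we keep only the contribution of $\xi a$. In the second we keep only the entries that join the first block to the last coordinate. This gives
\[
\Gamma/\xi^2\ge\mu a^\T Ka+\|w-\zeta a+O(\xi)\|^2 .
\]
As $a\ge0$ and $\Gamma\le\xi^2$, the vector $a$ stays bounded. So the right side equals $\mu a^\T Ka+\|w-\sqrt\tau a\|^2+o(1)$. This quadratic in $a$ is convex. It is minimized at $a=\frac{\sqrt\tau}{\tau+\mu}w$, with value $1-\frac\tau{\tau+\mu}$. This proves \eqref{eq:sym}.

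By \eqref{eq:gap}--\eqref{eq:sym}, $g_{\lambda'}(\bar U,\bar V)<g^\star$ for small $\xi$. Since $g_\lambda$ is nondecreasing in $\lambda$, no global minimizer has equal factors for any penalty in $(0,\lambda']$.

For $U_0\ge0$, let $\tilde U_0$ be $U_0$ with its first column replaced by $\sqrt\tau z$. The inequality $g_{\lambda'}(\tilde U_0,U_0)<g^\star$ holds at $U_0=\bar V$, and hence on a nonempty open set of positive matrices. From such a start, each algorithm has objective value below $g^\star$ after its first half step, and the value never increases. By Proposition~\ref{prop:main} below, the iterates converge to a critical point of \eqref{eq:pen}. Its factors are unequal, and Lemma~\ref{lem:basic} applies.
\end{proof}

\subsection{Examples with Completely Positive Data}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $m=r-3$, so that $s=\sqrt{r-4}$. Put $k=\lfloor s\rfloor$ and $t=k+1$. By \eqref{eq:design}, on the support of the $j$-th column $a_j$ of $A$ we have
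\begin{equation}\label{eq:onsupp}
w=\frac t{\sqrt m}\,a_j,\qquad AA^\T a_j=\chi a_j,\qquad\chi:=\alpha+\frac{(1-\alpha)t}m=\frac{s^2+k^2}{(k+1)s^2}.
\end{equation}
Since $s-1\le k\le s$,
\[
2(k+1)s^2-(s+1)(s^2+k^2)=(s-k)\big((s+1)k-s(s-1)\big)\ge0 .
\]
Thus $1/\chi-1\ge(s-1)/2>2\lambda$, and we can fix $h,\kappa>0$ with
\[
h\chi<1,\qquad4\kappa<1,\qquad3\kappa+2\lambda<h(1-\chi).
\]

Append three coordinates, with unit vectors $e_0,e_1,e_2$, to the $\binom mt$ subset coordinates. Put $z=(e_1+e_2)/\sqrt2$ and $\tau=3\kappa$. For small $\xi>0$ define $u,v$ by \eqref{eq:uv}, and set
\[
\eta=\frac\xi\kappa\sqrt{\frac hm},\qquad x=h\chi+\frac{\xi\eta t}{\sqrt{hm}},\qquad\mu=h-x,\qquad d=\kappa+\ip u{e_1}\ip v{e_1}.
\]
As $\xi\to0$ we have $x\to h\chi$ and $d\to\frac52\kappa$. So for small $\xi$ we have $\mu\ge\tau+2\lambda$ and $2\kappa<d<3\kappa$. Let $Y$ have the $r-1$ columns
\[
y_j=\sqrt h\,a_j+\eta e_0\quad(1\le j\le m),\qquad\sqrt\kappa(e_0+e_1),\qquad\sqrt\kappa(e_0+e_2),
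\]
and let
\[
Q=\begin{pmatrix}xI-hAA^\T&\xi wp^\T\\ \xi pw^\T&R\end{pmatrix},\qquad
p=\begin{pmatrix}-1\\1/\sqrt2\\1/\sqrt2\end{pmatrix},\qquad
R=\begin{pmatrix}\kappa&-\kappa&-\kappa\\-\kappa&d&3\kappa-d\\-\kappa&3\kappa-d&d\end{pmatrix}.
\]
Condition (i) of Lemma~\ref{lem:probe} holds with $q_1=\sqrt2\kappa e_0$ and $q_2=\xi e_0$. To check (ii), we first compute
\[
Qy_j=\sqrt h\,(xI-hAA^\T)a_j-\xi\eta w-\kappa\eta\big(1-\tfrac1{\sqrt2}\big)(e_1+e_2).
\]
This vector vanishes at $e_0$. It vanishes on the support of $a_j$ by \eqref{eq:onsupp} and the choice of $x$, and it is nonpositive elsewhere. Also $vu^\T y_j=0$, and $uv^\T y_j$ is a nonnegative multiple of $z$. Next, for $y=e_0+e_1$,
\[
Qy=-\xi\big(1-\tfrac1{\sqrt2}\big)w+(d-\kappa)e_1-(d-2\kappa)e_2 .
\]
Both $uv^\T y$ and $vu^\T y$ are nonnegative, vanish at $e_0$, and equal $d-\kappa$ at $e_1$. The case $y=e_0+e_2$ is symmetric. So (ii) holds, and the algorithms fail for
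\[
X=Q+YY^\T=\begin{pmatrix}
xI&\xi(\frac h\kappa-1)w&\frac\xi{\sqrt2}w&\frac\xi{\sqrt2}w\\
\xi(\frac h\kappa-1)w^\T&3\kappa+m\eta^2&0&0\\
\frac\xi{\sqrt2}w^\T&0&d+\kappa&3\kappa-d\\
\frac\xi{\sqrt2}w^\T&0&3\kappa-d&d+\kappa
\end{pmatrix}.
\]
As $\xi\to0$, $\|X\|_2\to\max\{h\chi,4\kappa\}<1$. For small $\xi$ the matrix $X$ is nonnegative and strictly diagonally dominant. It is thus a positive diagonal matrix plus a nonnegative combination of matrices $(e+e')(e+e')^\T$, where $e,e'$ are coordinate vectors. Hence it is positive definite and completely positive.
\end{proof}

\section{Proofs of Theorems~\ref{thm:conv} and~\ref{thm:adapt}}\label{sec:proof}

When the penalty increases, the objective values need not decrease. We therefore bound the iterates directly, and use different Lyapunov functions for bounded and unbounded penalties.

\subsection{Notations Used in the Proofs}

In this section $(\lambda_k)$ is any positive nondecreasing sequence, with limit $\lambda_\infty\le\infty$. The matrices $D_k,H_k$ belong to $W_k$. In a half step, $U^0=U,U^1,\dots,U^L=U^+$ are the results of successive sweeps, and $d_l=\|U^l-U^{l-1}\|_F$. For SymANLS and SymHALS we put $L=1$. Each column of the SymANLS output satisfies \eqref{eq:col}, with the other $u_j$ taken from that output. The letters $c,C$ denote positive constants that do not depend on the iteration and may change from line to line.

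\subsection{Basic Ingredients}

Let $\Psi$ be a polynomial plus the indicator function of a nonnegative orthant. We use the following uniform KL inequality; see \cite[Theorem 3.1]{bdl} and the covering argument in \cite[Lemma 6]{bst}. For every compact subset $\mathcal K$ of the orthant and every $\Psi^\star\in\R$, there are $\theta\in(\frac12,1)$ and $C,\epsilon>0$ such that
\begin{equation}\label{eq:KL}
(\Psi(x)-\Psi^\star)^\theta\le C\dist(0,\partial\Psi(x))\quad\text{whenever }x\in\mathcal K\text{ and }0<\Psi(x)-\Psi^\star<\epsilon .
\end{equation}
The next lemma is a variant of the results in \cite{fgp,ochs}. We include its proof for completeness.

\begin{lem}\label{lem:KL}
Let $(x_j)$ be a bounded sequence in the orthant, let $a_j\ge0$, and let $\omega_j>0$ be nondecreasing. Suppose that for all large $j$
\[
\Psi(x_j)-\Psi(x_{j+1})\ge c\,\omega_ja_j^2,\qquad\dist(0,\partial\Psi(x_{j+1}))\le C\omega_ja_j .
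\]
Then $\sum_ja_j<\infty$, and $\sum_{i\ge j}a_i=O\big((\sum_{i<j}1/\omega_i)^{-\nu}\big)$ for some $\nu>0$.
\end{lem}

\begin{proof}
We consider only large $j$. Let $\Psi^\star=\lim\Psi(x_j)$ and $e_j=\Psi(x_j)-\Psi^\star$. If some $e_j$ is zero, then $a_j$ is eventually zero. Otherwise \eqref{eq:KL} gives $0<e_j^\theta\le C\omega_{j-1}a_{j-1}$. By concavity and $\omega_j\ge\omega_{j-1}$,
\[
e_j^{1-\theta}-e_{j+1}^{1-\theta}\ge(1-\theta)e_j^{-\theta}(e_j-e_{j+1})\ge c\,a_j^2/a_{j-1}.
\]
Hence $2a_j\le a_{j-1}+C(e_j^{1-\theta}-e_{j+1}^{1-\theta})$. Summing, and using $a_j\le Ce_j^{1/2}$, gives $\sum_{i\ge j}a_i\le Ce_j^{1-\theta}$.

For the rate put $p=2\theta-1$, and note that $e_j-e_{j+1}\ge c\,e_{j+1}^{2\theta}/\omega_j$. If $e_{j+1}\ge e_j/2$, then
\[
e_{j+1}^{-p}-e_j^{-p}\ge p\,e_j^{-2\theta}(e_j-e_{j+1})\ge c/\omega_j .
\]
Otherwise $e_{j+1}^{-p}-e_j^{-p}\ge(2^p-1)e_j^{-p}\ge c/\omega_j$ as well. Summing gives the claim with $\nu=(1-\theta)/p$.
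\end{proof}

\subsection{Supporting Results}

\begin{lem}\label{lem:bounded}
There is $M>0$ such that every factor produced by the algorithms, including those in the middle of a sweep, has squared Frobenius norm at most $M$.
\end{lem}

\begin{proof}
The terms subtracted in \eqref{eq:col} are nonnegative. Hence
\begin{equation}\label{eq:colbound}
\|u_i\|\le\frac{\|[(X+\lambda I)v_i]_+\|}{\|v_i\|^2+\lambda}\le\frac{\|X\|_2+\lambda}{\|v_i\|^2+\lambda}\,\|v_i\| .
\end{equation}
If $\|v_i\|^2\ge\|X\|_2$, then $\|u_i\|\le\|v_i\|$. Otherwise $\|u_i\|\le(1+\|X\|_2/\lambda_1)\|X\|_2^{1/2}$. By induction, no column norm exceeds the maximum of this number and the initial column norms.
\end{proof}

\begin{lem}\label{lem:half}
Every half step $U^+=\mathcal S_\lambda(U;V)$ of the run has the following properties.
\begin{enumerate}
\item[(i)] $g_\lambda(U,V)-g_\lambda(U^+,V)\ge\frac\lambda2\sum_{l=1}^Ld_l^2$.
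\item[(ii)] For $1\le l\le L$ there is $E^l$ with $\|E^l\|_F\le Md_l$ and $-E^l\in\nabla_Ug_\lambda(U^l,V)+\partial\delta_+(U^l)$.
\item[(iii)] If $\lambda\ge4M$, then $d_L\le2\|U^+-U\|_F$.
\item[(iv)] $\lambda\|U^+-V\|_F\le(M+\|X\|_2)\|V\|_F$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) holds because every subproblem is $\lambda$-strongly convex and is solved exactly.

Just after column $i$ has been updated, the current matrix $\tilde U$ satisfies
\begin{equation}\label{eq:colopt}
0\in(\tilde UV^\T-X)v_i+\lambda(u_i-v_i)+\partial\delta_+(u_i).
\end{equation}
For SymANLS, $\tilde U=U^+$ and (ii) holds with $E^1=0$. For a sweep, \eqref{eq:colopt} gives (ii) with $E^l=(U^{l-1}-U^l)G$, where $G$ is the strictly lower triangular part of $V^\T V$. Indeed $\|G\|_F\le M$.

The map in (ii) is $\lambda$-strongly monotone, so $\lambda d_{l+1}\le\|E^{l+1}-E^l\|_F\le M(d_{l+1}+d_l)$. If $\lambda\ge4M$, then $d_{l+1}\le d_l/3$. Therefore $\|U^+-U\|_F\ge d_1-\sum_{l\ge2}d_l\ge d_1/2\ge d_L/2$, which is (iii).

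Finally, the inner product of \eqref{eq:colopt} with $u_i-v_i$ gives $\lambda\|u_i-v_i\|\le\|\tilde UV^\T-X\|_2\|v_i\|$. This proves (iv).
\end{proof}

\begin{prop}\label{prop:main}
\begin{enumerate}
\item[(a)] If $\lambda_\infty<\infty$, then $W_{k+1}-W_k\to0$, and every limit point is critical for $f_{\lambda_\infty}$.
\item[(b)] If $\lambda_k$ is eventually constant, or if $\Lambda<\lambda_\infty<\infty$, then $W_k$ converges at a rate $O(k^{-\nu})$ for some $\nu>0$.
\item[(c)] If $\lambda_\infty=\infty$, then $\sum_k\|D_k\|_F<\infty$ and $W_k$ converges to a pair $(U^\star,U^\star)$. If also $T_k\to\infty$, then $U^\star$ is critical for \eqref{eq:snmf} and the rate is $O(T_k^{-\nu})$ for some $\nu>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $a_k^2$ be the sum of all $d_l^2$ over the two half steps from $W_k$ to $W_{k+1}$. Then $\|W_{k+1}-W_k\|_F\le\sqrt L\,a_k$. The gradients $\nabla g_{\lambda_k}$ are uniformly Lipschitz on bounded sets. So Lemma~\ref{lem:half}(i) and (ii) give
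\begin{equation}\label{eq:desc}
f_{\lambda_{k+1}}(W_{k+1})\le f_{\lambda_{k+1}}(W_k)-\tfrac{\lambda_1}2a_k^2,\qquad\dist\big(0,\partial f_{\lambda_{k+1}}(W_{k+1})\big)\le Ca_k .
\end{equation}
Since $f_{\lambda_{k+1}}(W_k)\le f_{\lambda_k}(W_k)+C(\lambda_{k+1}-\lambda_k)$, summation gives $\sum_ka_k^2<\infty$. The claim follows because the graph of $\partial\delta_+$ is closed.

(b) Put $\epsilon_k=\lambda_\infty-\lambda_{k+1}$. We first show that for large $k$
\begin{equation}\label{eq:small}
\epsilon_k\|D_{k+1}\|_F\le C\epsilon_ka_k .
\end{equation}
This is trivial if $\lambda_k$ is eventually constant. If $\lambda_\infty>\Lambda$, then (a) and Theorem~\ref{thm:exact} give $\limsup_k\sigma_1(H_k-X)\le2\Lambda<2\lambda_\infty$. So \eqref{eq:small} follows from \eqref{eq:eb} and \eqref{eq:desc}.

Now $f_{\lambda_\infty}=f_{\lambda_{k+1}}+\frac{\epsilon_k}2\|D\|_F^2$. By \eqref{eq:desc} and \eqref{eq:small},
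\[
f_{\lambda_\infty}(W_{k+1})\le f_{\lambda_\infty}(W_k)-\big(\tfrac{\lambda_1}2-C\epsilon_k\big)a_k^2,\qquad\dist\big(0,\partial f_{\lambda_\infty}(W_{k+1})\big)\le Ca_k .
\]
As $\epsilon_k\to0$, Lemma~\ref{lem:KL} applies with $\Psi=f_{\lambda_\infty}$ and $\omega_k=1$.

(c) Merge the factors into one sequence by $Z_{2k-1}=U_k$ and $Z_{2k}=V_k$. Then $Z_{j+1}=\mathcal S_{\omega_j}(Z_{j-1};Z_j)$, where $\omega_{2k-2}=\omega_{2k-1}=\lambda_k$. Put
\[
\Delta_j=\|Z_{j+1}-Z_j\|_F,\qquad F(Z)=\tfrac14\|X-ZZ^\T\|_F^2,
\]
so that $\nabla F(Z)=(ZZ^\T-X)Z$. For large $j$, Lemma~\ref{lem:half}(iii) gives $d_L\le2(\Delta_j+\Delta_{j-1})$. Also $(Z_{j+1}Z_j^\T-X)Z_j$ differs from $\nabla F(Z_{j+1})$ by at most $C\Delta_j$. Hence Lemma~\ref{lem:half}(ii) becomes
\begin{equation}\label{eq:prox}
0\in\nabla F(Z_{j+1})+\omega_j(Z_{j+1}-Z_j)+\tilde E_j+\partial\delta_+(Z_{j+1}),\qquad\|\tilde E_j\|_F\le C(\Delta_j+\Delta_{j-1}).
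\end{equation}
Take the inner product with $Z_{j+1}-Z_j$ and use that $\nabla F$ is Lipschitz on bounded sets. For some constant $C_1$ this gives
\[
F(Z_{j+1})\le F(Z_j)-(\omega_j-C_1)\Delta_j^2+C_1\Delta_{j-1}^2 .
\]
Define $x_j=(Z_j,Z_{j-1})$, $a_j=\Delta_j+\Delta_{j-1}/\omega_j$, and
\[
\Psi(Z,Z')=F(Z)+(C_1+1)\|Z-Z'\|_F^2+\delta_+(Z)+\delta_+(Z').
\]
Since $\omega_j\to\infty$, for large $j$ we have
\[
\Psi(x_j)-\Psi(x_{j+1})\ge(\omega_j-2C_1-1)\Delta_j^2+\Delta_{j-1}^2\ge\tfrac14\omega_ja_j^2 .
\]
By \eqref{eq:prox}, $\dist(0,\partial\Psi(x_{j+1}))\le C\omega_ja_j$. Lemma~\ref{lem:KL} now gives $\sum_j\Delta_j\le\sum_ja_j<\infty$. So $\sum_k\|D_k\|_F<\infty$, and $Z_j$ converges to some $U^\star$ with the stated rate.

If $\sum_j1/\omega_j=\infty$, then $\sum_ja_j<\infty$ forces $\liminf_j\omega_ja_j=0$. Passing to the limit in \eqref{eq:prox} along a subsequence gives $0\in\nabla F(U^\star)+\partial\delta_+(U^\star)$.
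\end{proof}

\subsection{Formal Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
If $\lambda_\infty=\infty$, use Proposition~\ref{prop:main}(c). If $\Lambda<\lambda_\infty<\infty$, then $T_k$ grows linearly, and the claim follows from Proposition~\ref{prop:main}(a), (b) and Theorem~\ref{thm:exact}.

For the last statement, Proposition~\ref{prop:main} gives convergence to a critical point $(U,V)$ of \eqref{eq:pen}. Since the objective does not increase,
\[
\sigma_1(H-X)\le\|X-UV^\T\|_F\le\|X-U_0U_0^\T\|_F<2\lambda .
\]
Lemma~\ref{lem:basic} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Both rules give nondecreasing penalties, so Lemma~\ref{lem:bounded} and Proposition~\ref{prop:main} apply.

\emph{Bounded penalties.} In this case $\varrho_k\to1$. Since $\varrho_k-1\ge\min\{1,\|D_k\|_F^2/(2M)\}$, we get $D_k\to0$. Part (a) follows from Proposition~\ref{prop:main}(a) and Lemma~\ref{lem:basic}. Under the rounded rule $\lambda_k$ is eventually constant. So Proposition~\ref{prop:main}(b) gives the first two statements of (c). The third holds because a bounded sequence with $W_{k+1}-W_k\to0$ has a connected set of limit points.

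\emph{Unbounded penalties.} By Proposition~\ref{prop:main}(c), $W_k\to(U^\star,U^\star)$ and $\sum_k\|D_k\|_F^2<\infty$. If $U^\star\ne0$, then $\sum_k(\varrho_k-1)<\infty$ by \eqref{eq:adapt}, and the penalties would be bounded. So $U^\star=0$, which is critical for \eqref{eq:snmf}. This proves (a) and the first statement of (b).

For the rate in this case we use Lemma~\ref{lem:half}(iv). If some $U_k$ is zero, so are all later factors. Otherwise $\|D_k\|_F\le C\|U_k\|_F/\hat\lambda_k$. For large $k$ this gives $\ip{U_k}{V_k}\ge\frac12\|U_k\|_F^2$ and $\varrho_k\le1+C/\hat\lambda_k^2$. Thus $\hat\lambda_{k+1}^2\le\hat\lambda_k^2+C$. It follows that $\lambda_k=O(\sqrt k)$ and $T_k\ge c\sqrt k$, and Proposition~\ref{prop:main}(c) gives (c).

\emph{Nonnegative data.} It remains to exclude $W_k\to0$ when $X\ge0$ has no zero row and $V_0\ne0$. First, a half step with $V\ne0$ gives $U^+\ne0$. Indeed, let $i$ be the last index with $v_i\ne0$. If $U^+=0$, then the sum in \eqref{eq:col} vanishes at the last update of column $i$. That column is then a positive multiple of $(X+\lambda I)v_i\ne0$, a contradiction. So $V_0,U_1,V_1,\dots$ are all nonzero.

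Suppose $W_k\to0$. By \eqref{eq:colbound}, the intermediate factors also tend to zero. Let $\epsilon>0$ be the smallest column sum of $X$. Since $v_j^\T v_i\le\|v_j\|\,\one^\T v_i$, formula \eqref{eq:col} gives, in all late half steps,
\[
\one^\T u_i\ge\frac{\lambda+\epsilon-o(1)}{\lambda+o(1)}\,\one^\T v_i\ge\one^\T v_i .
\]
So the entry sums of $V_0,U_1,V_1,\dots$ are positive and eventually nondecreasing. This contradicts $W_k\to0$.
\end{proof}

\section{Conclusion}

Measured in units of $\|X\|_2$, the worst-case penalty at which the splitting of rank-$r$ symmetric NMF becomes exact is $\frac{1+\sqrt r}4-O(r^{-1/2})$. Above $\Lambda$, SymANLS, SymHALS and A-SymHALS reach a critical point of the symmetric problem from every initialization and in every dimension. This answers the question raised in \cite{li} for a constant penalty. With the adaptive update, any positive initial penalty is enough.

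Two points remain open. We have not determined the exact best constant for each individual $r$. Also, for the unrounded adaptive rule we prove only convergence to the set of critical points when the penalty never exceeds $\Lambda$ and no limit point is an isolated critical point.

\begin{thebibliography}{99}

\bibitem{li} X. Li, Z. Zhu, Q. Li, and K. Liu, ``A provable splitting approach for symmetric nonnegative matrix factorization,'' arXiv:2301.10499, 2023.

\bibitem{zhu} Z. Zhu, X. Li, K. Liu, and Q. Li, ``Dropping symmetry for fast symmetric nonnegative matrix factorization,'' in \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{kuang} D. Kuang, S. Yun, and H. Park, ``SymNMF: nonnegative low-rank approximation of a similarity matrix for graph clustering,'' \emph{J. Global Optim.}, vol. 62, 2015.

\bibitem{yang} L. Yang, H. Wan, M. Zhang, and L. Liang, ``Fast and effective computation of generalized symmetric matrix factorization,'' arXiv:2603.19147, 2026.

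\bibitem{liu} A. Liu, R. Gu, and R.-J. Zhang, ``Masked symmetric nonnegative matrix factorization for community detection in incomplete networks,'' arXiv:2606.11981, 2026.

\bibitem{hu1} E. Hu, ``Spectral thresholds and observation masks for factor agreement in low-rank PSD learning,'' arXiv:1811.01198.

\bibitem{hu2} E. Hu, ``When is a low-rank metric update globally optimal?'' arXiv:2611.41457, 2026.

\bibitem{favati} P. Favati, G. Lotti, O. Menchi, and F. Romani, ``Adaptive computation of the symmetric nonnegative matrix factorization (NMF),'' arXiv:1903.01321, 2019.

\bibitem{bdl} J. Bolte, A. Daniilidis, and A. Lewis, ``The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol. 17, 2007.

\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, 2014.

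\bibitem{fgp} P. Frankel, G. Garrigos, and J. Peypouquet, ``Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates,'' \emph{J. Optim. Theory Appl.}, vol. 165, 2015.

\bibitem{ochs} P. Ochs, ``Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano,'' \emph{SIAM J. Optim.}, vol. 29, 2019.

\bibitem{lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\end{thebibliography}

\end{document}
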